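# Second-Order Capacity of the Z-Gaussian Cognitive Interference Channel in Strong Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the Gaussian cognitive interference channel in which only the primary receiver hears interference, with cross gain $b>1$. The noises are independent and every codeword obeys a power constraint. Consider any boundary point of the capacity region whose cognitive rate lies strictly between zero and its single-user maximum. We determine the limit of the best probability that both receivers decode correctly when the rates approach this point at speed $n^{-1/2}$. The capacity region and a strong converse follow for every $b>1$. This sharpens the capacity theorem of Rini, Tuninetti and Devroye to second order and removes its threshold on $b$.

## I. INTRODUCTION

In the cognitive interference channel [3], two transmitter-receiver pairs share a medium. The *cognitive* transmitter knows both messages in advance, while the *primary* transmitter knows only its own. The capacity region gives the rates that the two pairs can sustain as the blocklength $n$ grows. Here we ask how far from its boundary they must operate to meet a fixed error probability.

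### A. Past work

**Inner and outer bounds:** The Gaussian schemes collected in [2] combine superposition with full or partial dirty paper coding. In strong interference, Rini, Tuninetti and Devroye [1] obtained an outer bound by letting the transmitters cooperate, which produces a broadcast channel with degraded message sets.

**Capacity results:** Capacity is known in weak interference [4], in very strong interference [5], and in the "primary decodes cognitive" regime [2].

**Z-channel:** When the cognitive receiver is free of interference, capacity was found for $b^2\le 1+P_2/(1+P_1)$ in [2], [6]. The main theorem of [1] shows that superposition coding is optimal if

$$b\ge\sqrt{1+P_2(1+P_1)}+\sqrt{P_1P_2}. \tag{1}$$

Vaezi and Vu [7] obtained this independently. Their Theorem 3 also asserts it for all $b^2\ge1+P_2$, but Corollary 4 below shows that the superposition region is too small whenever (1) fails.

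**Second-order results:** The $\sqrt n$ term is known for the single-user channel [8], dirty paper coding [9], the multiple access channel with degraded message sets [10], and the non-cognitive interference channel in strictly very strong interference [11]. For the Gaussian broadcast channel, Fong and Tan [12] proved a strong converse with the Poincaré inequality, following [14]. Tan [13] recently found the second-order region along its curved boundary. That is the closest result to ours, and it corresponds to a silent primary transmitter, $P_2=0$. We do not use it.

### B. Contributions and Paper Organization

For $b>1$ and $P_1,P_2>0$ we prove two results.

1) We give an outer bound with explicit remainder terms. They force the conditional score at the cognitive receiver to be almost linear for every near-optimal code.

2) We find the exact second-order limit at every boundary point with $0<R_1<\frac12\log(1+P_1)$. This includes points at which the fully cooperative bound of [1] is loose already at first order.

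The outer bound uses Sato's correlated noises [15] and an auxiliary receiver in the sense of [16]. The direct part uses spherical binning as in [9] and blocklength-dependent parameters as in [10].

Section II gives the model. Section III states the outer bound and Section IV proves the main theorem. Section V gives an example and Section VI concludes. The supporting proofs are in the Appendix.

## II. CHANNEL MODEL

### A. Gaussian Z-Channel

Over a block of $n$ real symbols,

$$Y_1=X_1+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$

where $b>1$ and $Z_1,Z_2$ are independent $\mathcal N(0,\mathbf I_n)$. A block of $N$ uses of the complex channel of [1] is the case $n=2N$.

The messages $W_i$ are independent and uniform on $[1:M_i]$. All codewords $X_1(W_1,W_2)$ and $X_2(W_2)$ satisfy $|X_i|^2\le nP_i$, with $P_i>0$. Receiver $i$ estimates $W_i$ from $Y_i$. Let $P_c(n,M_1,M_2)$ be the supremum, over codes, of the probability that both estimates are correct.

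Logarithms are natural, $\mathsf C(x)=\frac12\log(1+x)$, and $\bar\theta=1-\theta$.

### B. Known Inner Bound

For angles $\phi,\psi$ put

$$(u_1,v_1)=\sqrt{P_1}(\sin\phi,\cos\phi),\qquad (u_2,v_2)=\sqrt{P_2}(\sin\psi,\cos\psi),$$

$$u=bu_1+u_2,\qquad v=bv_1+v_2,\qquad P=u^2+v^2,$$

$$\sigma_1=1+v_1^2,\qquad \sigma_2=1+v^2,\qquad \Delta=u_1v_2-u_2v_1.$$

Let $\mathcal R$ be the union over $(\phi,\psi)$ of the nonnegative pairs satisfying

$$\begin{aligned}
R_1&\le F_1\triangleq\mathsf C(P_1)-\mathsf C(v_1^2)+\log|\cos\psi|,\\
R_1+R_2&\le F_2\triangleq\mathsf C(P_1)-\mathsf C(v_1^2)+\mathsf C(v^2),\\
R_1+R_2&\le F_3\triangleq\mathsf C(P).
\end{aligned}\tag{2}$$

This closed set is a partial dirty paper region of the kind used in [2]. The inputs are $X_i=u_iU+v_iV$ with $U,V$ independent standard Gaussians, and $U$ is binned against $X_2$. Superposition coding is the case $\psi=0$.

From now on fix $0<R_1<\mathsf C(P_1)$. Let $(\phi,\psi)\in[0,\pi/2]^2$ maximize $\min(F_2,F_3)$ subject to $F_1\ge R_1$, and put $R_2=\min(F_2,F_3)-R_1$. Define

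$$p_0=\frac{u_2}{v_2},\qquad p_1=\frac{u_1v_1}{\sigma_1},\qquad p_2=\frac{uv}{\sigma_2},\qquad t=\frac{u_2}{v_1\Delta}.$$

**Lemma 1. Boundary points.** *We have $F_1=R_1$ and $u_1,v_1,v_2,\Delta>0$. If $F_2\le F_3$, then $p_2>p_1$. There are $\mu>0$ and $\theta\in[0,1]$ such that, with $\lambda=\mu+\bar\theta$,*

$$\mu(p_1-p_0)=\bar\theta(p_2-p_1),\qquad \frac{\theta b\Delta}{1+P}=\mu p_0+\frac{\bar\theta u_2v}{\sigma_2},\tag{3}$$

$$F^*\triangleq\mu F_1+\bar\theta F_2+\theta F_3=(1+\mu)R_1+R_2 .$$

*If $\theta=1$, then $t=1$. If $\theta<1$, then $0\le t<1$ and $F_2\le F_3$.*

The proof is in Appendix A. Put $K=u_1u_2+v_1v_2$, $k=K/P_2$ and $Q=\Delta^2/P_2=P_1-K^2/P_2$. Substituting the definition of $t$ gives

$$1+tv_1^2=\frac{u_1v_2}{\Delta},\quad 1+tP_1=\frac{u_1K}{v_1\Delta},\quad 1+tQ=\frac{kv_2}{v_1},\quad \frac{1-t}{1+tv_1^2}=\frac{p_1-p_0}{p_1}.\tag{4}$$

Hence

$$\mathsf C(tQ)+\mathsf C(tv_1^2)-\mathsf C(tP_1)=\log\cos\psi,\qquad \frac{tk}{1+tQ}=\frac{p_0}{\Delta}.\tag{5}$$

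### C. Notation and Known Inequalities

For random vectors write $\langle A,B\rangle=\frac1n\mathbb E[A\cdot B]$ and $\|A\|^2=\langle A,A\rangle$. The letters $Z,Z'$ denote fresh standard Gaussian vectors. A random term is $o_1(\sqrt n)$ if its expected absolute value is $o(\sqrt n)$. Define

$$\mathsf I(A|T)=I(A;A+Z\,|\,T),\qquad \xi_{A|T}=\mathbb E[Z\,|\,A+Z,T].$$

The vector $\xi_{A|T}$ is minus the score of $A+Z$ given $T$. We omit $T$ when it is constant.

Let $W$ take finitely many values. A *signal* is a function of $W$ whose Euclidean norm is uniformly $O(\sqrt n)$. For a signal $A$ and a function $T$ of $W$, the information density $\log\frac{p(y|m)}{p(y|T(m))}$ at $y=A(m)+z$ equals

$$\imath_{A|T}(m,z)=-\log\mathbb E\big[e^{z\cdot D-|D|^2/2}\,\big|\,T=T(m)\big],\qquad D=A(W)-A(m).$$

Its mean is $\mathsf I(A|T)$. With $\xi=\xi_{A|T}$ and $A'$ another signal, conditioning, differentiation and Jensen's inequality give the following facts.

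- **(F1)** $\langle\xi,Z\rangle=\|\xi\|^2\le1$ and $\langle\xi,A+Z\rangle=1$. Also $\frac{d}{dh}\mathsf I(A+hA'|T)\big|_{h=0}=n\langle\xi,A'\rangle$.
- **(F2)** $\nabla_z\imath_{A|T}=\xi-z$ has norm $O(\sqrt n)$, and $0\le\mathbb E[\imath_{A|T}|W]\le O(n)$.
- **(F3)** The second derivative of $\imath_{A+hA'|T}(m,z)$ in $h$ is at most $4\max|A'|^2=O(n)$.

We also use four standard inequalities.

- **Poincaré and concentration** [20]: $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$, and $\Pr[Z\in B]\Pr[\operatorname{dist}(Z,B)>\rho]\le e^{-\rho^2/4}$.
- **Talagrand** [19]: a law at relative entropy $H$ from $\mathcal N(0,\sigma\mathbf I)$ can be coupled to it with mean squared distance at most $2\sigma H$.
- **Conditional entropy power inequality (EPI)** [21]: if $\mathsf I(A|T)=n\mathsf C(x)$, then $\mathsf I(gA|T)\ge n\mathsf C(g^2x)$ for $0\le g\le1$.
- **Costa** [18], in tangent form: for $Y=A+Z$, we have $h(Y+\sqrt\tau Z'|T)-h(Y|T)\le n\mathsf C(\tau\|\xi_{A|T}\|^2)$.

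## III. SCORE-BASED OUTER BOUND

In this section $W=(W_1,W_2)$ is any finite pair, possibly dependent. The inputs $X_1(W)$ and $X_2(W_2)$ satisfy $|X_i|^2=nP_i$. Define signals $U,V$ by solving $X_i=u_iU+v_iV$ for $i=1,2$, and put $S=bX_1+X_2=uU+vV$.

With $\xi=\mathbb E[Z_1|Y_1,W_1]$, let

$$\kappa=\langle X_1,X_2\rangle-K,\qquad \eta=\sigma_1\|\xi\|^2-1,\qquad \omega=\xi-\frac{Z_1+v_1V}{\sigma_1}.$$

These quantities measure how far the code is from the Gaussian scheme. Since $V=(u_1X_2-u_2X_1)/\Delta$,

$$\begin{aligned}
\|V\|^2&=1-2u_1u_2\kappa/\Delta^2, & \langle V,X_1\rangle&=v_1+u_1\kappa/\Delta,\\
\|S\|^2&=P+2b\kappa, & \|X_1-kX_2\|^2&=Q-2k\kappa.
\end{aligned}\tag{6}$$

**Theorem 2. Outer bound with remainders.** *Let $\theta<1$. There are smooth functions $a_1,a_2,a_3$ on $(v_1/v,\infty)$, independent of $n$ and of the code, with $a_3(1)>0$, such that*

$$\begin{aligned}
\mathsf I(\sqrt tX_1|W_1)&\le f_0\triangleq\mathsf I(X_1|W_1)+n\Big[\mathsf C(tv_1^2)-\mathsf C(v_1^2)+\frac{p_1-p_0}{2p_1}\eta\Big],\\
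\mathsf I(gX_1)&\le f_1(g)\triangleq\mathsf I(\sqrt tX_1)+n[\mathsf C(g^2P_1)-\mathsf C(tP_1)],\\
\mathsf I(gS|W_1)&\le f_2(g)\triangleq\mathsf I(X_1|W_1)+n\big[\mathsf C(g^2v^2)-\mathsf C(v_1^2)-a_1(g)\kappa-a_2(g)\eta-a_3(g)\|\omega\|^2\big].
\end{aligned}\tag{7}$$

*The second line holds for $g\ge\sqrt t$ and the third for $g>v_1/v$. Moreover,*

$$\begin{aligned}
&\lambda[f_1(1)-\mathsf I(X_1|W_1)]+\bar\theta f_2(1)+\theta n\mathsf C(\|S\|^2)\\
&\qquad+\mu[f_0-\mathsf I(\sqrt tX_1|W_1)]+\bar\theta a_3(1)\,n\|\omega\|^2\ \le\ nF^*+\mu I(W_1;W_2).
\end{aligned}\tag{8}$$

The proof is in Appendix B.

**Remark:** The observation $\sqrt tX_1+Z$ is a noisier cognitive receiver, for which the partial precoding in (2) is exact dirty paper coding. Through it, the bound uses the fact that $X_2$ does not depend on $W_1$. Together with Fano's inequality, (7) and (8) bound $(1+\mu)R_1'+R_2'$ by $F^*$ for every achievable pair $(R_1',R_2')$.

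## IV. NEW CAPACITY RESULT

Put $\mathsf V(x,y)=\frac{x(y+2)}{2(1+x)(1+y)}$ and $q=\frac1{\sigma_1}-\frac1{1+P_1}$. Let $G=(G_1,G_2,G_3)$ be a centered Gaussian vector, with $G_1$ independent of $(G_2,G_3)$ and

$$\operatorname{Var}G_1=q-\frac{q^2}2,\qquad \operatorname{Cov}\begin{pmatrix}G_2\\G_3\end{pmatrix}=\begin{pmatrix}\mathsf V(v^2,v^2)&\mathsf V(v^2,P)\\ \mathsf V(v^2,P)&\mathsf V(P,P)\end{pmatrix}.$$

With vector inequalities read componentwise, define

$$\Pi(\ell)=\sup\big\{\Pr[G\le s]:\ s\in\mathbb R^3,\ \lambda s_1+\bar\theta s_2+\theta s_3=\ell\big\}.$$

Shifting $s_1$ shows that $\Pi$ is nondecreasing and Lipschitz. Its limits at $-\infty$ and $+\infty$ are $0$ and $1$.

**Theorem 3. Second-order capacity.** *Let $b>1$, $P_1,P_2>0$ and $0<R_1<\mathsf C(P_1)$, and let $R_2,\mu,\theta$ be as in Section II-B. If $\log M_i=nR_i-L_i\sqrt n+o(\sqrt n)$ with $L_1,L_2\in\mathbb R$, then*

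$$\lim_{n\to\infty}P_c(n,M_1,M_2)=\Pi\big((1+\mu)L_1+L_2\big).$$

**Corollary 4. Strong converse and the role of (1).** *Let $b>1$ and $P_1,P_2>0$.*

*(a) The capacity region is $\mathcal R$, and $P_c\to0$ at every rate pair outside it.*

*(b) For $0<R_1<\mathsf C(P_1)$, superposition coding attains the boundary point $(R_1,R_2)$ if and only if*

$$b^2\ge1+P_2+2b\sqrt{P_2\big((1+P_1)e^{-2R_1}-1\big)}.\tag{9}$$

*This holds for all such $R_1$ exactly when (1) holds. Under (9) we may take $\psi=\theta=0$ and $\lambda=1+\mu=bv\sigma_1/(v_1\sigma_2)$, and*

$$\Pi(\ell)=\sup_{\lambda s_1+s_2=\ell}\Pr[G_1\le s_1]\Pr[G_2\le s_2].$$

The vector $G$ arises from the quadratic functions

$$\zeta_x(a,z)=\frac{x(n-|z|^2)+2a\cdot z}{2(1+x)}.$$

For $|a|^2=nx$, the log-ratio of the $\mathcal N(a,\mathbf I)$ and $\mathcal N(0,(1+x)\mathbf I)$ densities at $a+z$ is $n\mathsf C(x)+\zeta_x(a,z)$. Set

$$\zeta^{(1)}=\zeta_{P_1}(X_1,Z_1)-\zeta_{v_1^2}(v_1V,Z_1),\qquad \zeta^{(2)}=\zeta_{v^2}(vV,Z_2),\qquad \zeta^{(3)}=\zeta_P(S,Z_2).$$

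Suppose that $U,V$ are deterministic and that the Gram matrix of $(U,V)/\sqrt n$ tends to the identity. Rotate them into the first two coordinates. The central limit theorem then gives

$$(\zeta^{(1)},\zeta^{(2)},\zeta^{(3)})/\sqrt n\ \Rightarrow\ G.\tag{10}$$

Orthant probabilities converge uniformly, because $G$ has continuous marginals.

The converse needs two lemmas, proved in Appendices C and D. Part (b) of the first deals with a code that sits at its decoding threshold, where its score need not be close to linear.

**Lemma 5. Expansion of information densities.** *Let $A,A^\circ$ be signals with $\|A^\circ\|^2\to x$, and write $\zeta=\zeta_x(A^\circ,Z)$.*

*(a) If $\big\|\xi_{A|T}-\frac{Z+A^\circ}{1+x}\big\|\to0$, then $\imath_{A|T}=\mathbb E[\imath_{A|T}|W]+\zeta+o_1(\sqrt n)$.*

*(b) Let $f=f_n$ be continuously differentiable on a fixed interval $[g_0,1]$ with $g_0<1$. Suppose that $\mathsf I(gA|T)\le f(g)$ there and that $f(1)-\mathsf I(A|T)=O(\sqrt n)$. Suppose also that, whenever $g_n\to1$ in this interval,*

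$$f'(g_n)/n\to x/(1+x),\qquad \langle\xi_{g_nA|T},A-A^\circ\rangle\to0 .$$

*Then $\imath_{A|T}\le\bar\imath(W)+\zeta+o_1(\sqrt n)$ for some $\bar\imath$ with $\mathbb E\bar\imath\le f(1)+o(\sqrt n)$.*

*(c) If $A-A^\circ$ is a function of $T$ and $|A^\circ|^2=n\|A^\circ\|^2+O(1)$ uniformly, then $\imath_{A|T}\le n\mathsf C(\|A^\circ\|^2)+\zeta+o_1(\sqrt n)$.*

**Lemma 6. Rigidity at the primary receiver.** *In the setting of Theorem 2, suppose that*

$$f_0-\mathsf I(\sqrt tX_1|W_1),\quad f_1(1)-\mathsf I(X_1),\quad f_2(1)-\mathsf I(S|W_1),\quad n\|\omega\|^2\tag{11}$$

*are all $O(\sqrt n)$. Then $\kappa,\eta\to0$, and $\langle\xi_{g_nS|W_1},U\rangle\to0$ whenever $g_n\to1$.*

In the proof of Theorem 3 we write $\ell=(1+\mu)L_1+L_2$, $M_3=M_1M_2$ and $\Gamma=n^{1/4}$.

### A. Achievability

*Parameters.* Fix $s$ with $\lambda s_1+\bar\theta s_2+\theta s_3=\ell$. The derivatives of $F=(F_1,F_2,F_3)$ are

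$$(\partial_\phi+\partial_\psi)F=(p_1-p_0,\ p_1-p_2,\ 0),\qquad \partial_\psi F=\Big(-p_0,\ -\frac{u_2v}{\sigma_2},\ \frac{b\Delta}{1+P}\Big).\tag{12}$$

By (3), both are orthogonal to $(\mu,\bar\theta,\theta)$. So is the target vector

$$(s_1-L_1,\ \ s_1+s_2-L_1-L_2,\ \ s_3-L_1-L_2).$$

If $F_2\le F_3$, then $p_2>p_1$. The vectors in (12) are then independent, so the target lies in their span. If $F_2>F_3$, then $\theta=1$. A multiple of $\partial_\psi F$ then matches the first and third coordinates of the target, and the constraint $F_2$ has positive slack.

In both cases, moving the angles by $O(n^{-1/2})$ gives, up to $o(\sqrt n)$,

$$nF_1-\log M_1\ge s_1\sqrt n,\quad n(F_2-F_1)-\log M_2\ge s_2\sqrt n,\quad nF_3-\log M_3\ge s_3\sqrt n.\tag{13}$$

The code uses these moved angles.

*Encoding.* Call two vectors *matched* if the cosine of their angle lies in $[\sin\psi,\sin\psi+1/n]$. For independent uniform directions, this cosine has density of order $\sqrt n(1-c^2)^{(n-3)/2}$ at $c$. The matching probability $q_n$ therefore tends to zero and satisfies $\log q_n=n\log\cos\psi+O(\log n)$.

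Draw $M_2$ words $X_2$ on the sphere of radius $\sqrt{nP_2}$. Draw $M_1$ bins of $M'=\lceil n/q_n\rceil$ words $U$ on the sphere of radius $\sqrt n$. All draws are uniform and independent. For a matched pair $(U,X_2)$, let $V$ be the component of $X_2$ orthogonal to $U$, rescaled to norm $\sqrt n$.

Transmitter 2 sends $X_2(W_2)$. Transmitter 1 takes the first word of bin $W_1$ that matches it and sends $u_1U+v_1V$. If no word matches, which has probability at most $e^{-n}$, it sends zero. Note that $|X_2-u_2U-v_2V|=O(n^{-1/2})$.

*Decoding.* Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma\mathbf I)$ density, and put

$$d_1=\log\frac{\varphi_{\sigma_1}(Y_1-u_1U)}{\varphi_{1+P_1}(Y_1)},\quad d_2=\log\frac{\varphi_1(Y_2-uU-vV)}{\varphi_{\sigma_2}(Y_2-uU)},\quad d_3=\log\frac{\varphi_1(Y_2-uU-vV)}{\varphi_{1+P}(Y_2)}.$$

Receiver 1 looks for the unique bin containing a word with $d_1>\log(M_1M')+\Gamma$. Receiver 2 looks for the unique $w_2$ such that some $U$ matched to $X_2(w_2)$ has

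$$d_2>\log(M_2q_n)+\Gamma,\qquad d_3>\log(M_3M'q_n)+\Gamma.$$

*Wrong words.* We use a change of measure as in [8]. Add $\mathcal N(0,\sigma\mathbf I)$ noise to a uniform point on a sphere of radius $\rho$. The resulting density is $e^{-\rho^2/2\sigma}$ times a nondecreasing function of $\rho$. In dimension $n$ or $n-1$, a $\mathcal N(0,x\mathbf I)$ vector has squared norm in $[nx,nx+1]$ with probability of order $n^{-1/2}$. Hence, for $\rho^2=nx$, that density is everywhere at most $O(\sqrt n)\varphi_{x+\sigma}$.

It follows that the conditional mean of $e^{d_j}$, given the transmitted words and the outputs, is $O(\sqrt n)$ in each of these cases.

- $j=1$, with $U$ in a wrong bin.
- $j=2$, with the true $U$ and a wrong $X_2$ conditioned to match it. Here $V$ is uniform on the sphere in $U^\perp$. In the direction of $U$ we use $\varphi_1\le\sqrt{\sigma_2}\,\varphi_{\sigma_2}$.
- $j=3$, with any other $U$ and a wrong $X_2$ conditioned to match it. Given the encoder's choice, that $U$ has density at most $1/(1-q_n)$ relative to the uniform law. Under the uniform law, $uU+vV$ is uniform on a sphere.

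By Markov's inequality and the union bound, a wrong message passes with probability $O(\sqrt n\,e^{-\Gamma})$.

*True words.* For the true words, $d_j$ minus its threshold equals the $j$-th left side of (13) plus $\zeta^{(j)}+o_1(\sqrt n)$. By (10) and the symmetry of $G$, we get $\liminf P_c\ge\Pr[G\le s]$. Taking the supremum over $s$ gives $\liminf P_c\ge\Pi(\ell)$.

### B. Converse

Suppose that along a subsequence there are codes with success probability at least $\pi>\Pi(\ell)$. By appending one symbol and relabeling $n$, we may assume $|X_i|^2=nP_i$.

*Step 1: a subcode.* At least a fraction $1/n$ of the message pairs have success probability at least $\pi-1/n$. Sort them by the integer part of $X_1\cdot X_2$ and keep the largest class $\mathcal S$. Then $M_3/|\mathcal S|=O(n^2)$.

Let $W$ be uniform on $\mathcal S$. Then $I(W_1;W_2)\le\log(M_3/|\mathcal S|)=O(\log n)$. Define

$$\begin{aligned}
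i_0&=\imath_{X_1|W_2}=\log\frac{p(W_1|Y_1,W_2)}{p(W_1|W_2)}, & i_1&=\imath_{X_1}-\imath_{X_1|W_1}=\log\frac{p(W_1|Y_1)}{p(W_1)},\\
i_2&=\imath_{S|W_1}=\log\frac{p(W_2|Y_2,W_1)}{p(W_2|W_1)}, & i_3&=\imath_S=\log\big(|\mathcal S|\,p(W_2|Y_2)\,p(W_1|Y_2,W_2)\big).
\end{aligned}$$

The first line uses the noise $Z_1$ and the second uses $Z_2$. Put $M_0=M_1$.

*Step 2: correct decoding forces large densities.* We claim that, outside an event of probability $O(e^{-\Gamma})$, correct decoding implies

$$i_j\ge\log M_j-O(\Gamma),\qquad j=0,1,2,3.\tag{14}$$

For the priors, $p(W_1)\le M_2/|\mathcal S|$ always holds. Also $p(W_i)\ge e^{-\Gamma}/M_i$ except with probability $e^{-\Gamma}$. This bounds $p(W_2|W_1)=1/(|\mathcal S|p(W_1))$, and likewise $p(W_1|W_2)$.

For the posteriors, an estimate is correct while its posterior probability is below $e^{-\Gamma}$ with probability at most $e^{-\Gamma}$, as in [22]. This covers every posterior above except $p(W_1|Y_2,W_2)$.

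For that one, let

$$\Lambda_g(m,z)=\log\sum_{m'}e^{gz\cdot D-g^2|D|^2/2},\qquad D=X_1(m')-X_1(m),$$

where $m'$ runs over the pairs in $\mathcal S$ with the same primary message as $m$. Then

$$-\log p(W_1|Y_1,W_2)=\Lambda_1(W,Z_1),\qquad -\log p(W_1|Y_2,W_2)=\Lambda_b(W,Z_2).$$

By the posterior bound just used, the set $B_m=\{z:\Lambda_1(m,z)\le\Gamma\}$ has Gaussian measure at least $\pi/2$ for all but an $O(e^{-\Gamma})$ fraction of $m$. For those $m$, concentration puts $Z_2$ within $\rho=2\sqrt\Gamma$ of some $z\in B_m$, except with probability $O(e^{-\Gamma})$. Since $b>1$, completing the square gives

$$bZ_2\cdot D-\frac{b^2|D|^2}2\le b\Big(z\cdot D-\frac{|D|^2}2\Big)+\frac{b\rho^2}{2(b-1)}.$$

Using $\sum c_i^b\le(\sum c_i)^b$, we obtain $\Lambda_b(m,Z_2)=O(\Gamma)$. This proves the claim.

Call $m$ *regular* if (14) has conditional probability at least $\pi-2/n$ given $W=m$. All but an $O(ne^{-\Gamma})$ fraction of $\mathcal S$ is regular. By (F2) and Poincaré, $\operatorname{Var}(i_j|m)=O(n)$. Chebyshev's inequality then gives

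$$\mathbb E[i_j|m]\ge\log M_j-O(\sqrt n)\quad\text{for regular }m.\tag{15}$$

For the other $m$ we have $|\mathbb E[i_j|m]|=O(n)$. Hence $\mathbb Ei_j\ge\log M_j-O(\sqrt n)$.

*Step 3: expansions when $\theta<1$.* Insert these lower bounds into (8), using $\mathbb Ei_3\le n\mathsf C(\|S\|^2)$ and $\lambda R_1+\bar\theta R_2+\theta(R_1+R_2)=F^*$. The four quantities in (11) are nonnegative and carry positive weights. They are therefore all $O(\sqrt n)$, and Lemma 6 applies.

Now use Lemma 5 four times:

- part (a) for $\imath_{X_1|W_1}$, with $A^\circ=v_1V$;
- part (b) for $\imath_{X_1}$, with $A^\circ=X_1$, $f=f_1$ and $g_0=\sqrt t$;
- part (b) for $\imath_{S|W_1}$, with $A^\circ=vV$, $f=f_2$ and any $g_0\in(v_1/v,1)$, the two limit hypotheses being supplied by Lemma 6;
- part (c) for $\imath_S$, with $A^\circ=S$.

Together with (8), these give functions $\bar\imath_1,\bar\imath_2,\bar\imath_3$ such that

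$$i_j\le\bar\imath_j(W)+\zeta^{(j)}+o_1(\sqrt n),\qquad \mathbb E[\lambda\bar\imath_1+\bar\theta\bar\imath_2+\theta\bar\imath_3]\le nF^*+o(\sqrt n).\tag{16}$$

Since $\kappa\to0$ and $X_1\cdot X_2$ varies by at most one on $\mathcal S$, (10) holds conditionally on $W=m$, uniformly in $m$.

*Step 4: expansions when $\theta=1$.* Here $t=1$ and $\lambda=\mu$. By maximum entropy and (6),

$$F^*-O(n^{-1/2})\le\frac{\mu\,\mathbb Ei_0+\mathbb Ei_3}n\le\mu\mathsf C(Q-2k\kappa)+\mathsf C(P+2b\kappa).$$

The right side is strictly concave in $\kappa$. By (3) and (5), its maximum is $F^*$ and is attained at $\kappa=0$. Hence $\kappa\to0$.

Apply Lemma 5(c) to $i_3$, and to $i_0$ with $A^\circ=X_1-kX_2$. This gives (16) for $j=1,3$, with $i_0$ in place of $i_1$ and $\zeta_Q(X_1-kX_2,Z_1)$ in place of $\zeta^{(1)}$. By (4), $q=Q/(1+Q)$, so $\mathsf V(Q,Q)=\operatorname{Var}G_1$ and the limit law is again that of $(G_1,G_3)$. The index $2$ has weight zero and is dropped in the next step.

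*Step 5: contradiction.* Put

$$s_j(m)=\frac{\bar\imath_j(m)-\log M_j}{\sqrt n},\qquad \ell(m)=\lambda s_1(m)+\bar\theta s_2(m)+\theta s_3(m).$$

By (16), $\mathbb E\,\ell(W)\le\ell+o(1)$. By (10), (14) and (16), all but a vanishing fraction of $m$ satisfy

$$\pi-o(1)\le\Pr[G\le s(m)]\le\Pi(\ell(m)).$$

Choose $h>0$ with $\Pi(\ell+h)<\pi$. Then $\ell(W)>\ell+h$ with probability tending to one.

It remains to control the lower tail of $\ell(W)$. Take conditional means in (16) and use (15), together with the $O(n)$ bound for irregular $m$. This gives $\ell(m)\ge-c-\epsilon(m)$, where $c$ is a constant, $\epsilon\ge0$ and $\mathbb E\,\epsilon(W)\to0$. Hence $\liminf\mathbb E\,\ell(W)\ge\ell+h$, a contradiction. This proves Theorem 3. ∎

### C. Proof of Corollary 4

(a) Discarding the worst messages shows that $P_c$ is nonincreasing in each $M_i$. For $0<R_1<\mathsf C(P_1)$, let $L_2\to\pm\infty$ in Theorem 3. The case $R_1=\mathsf C(P_1)$ follows by lowering $R_1$ slightly, since $\mathcal R$ is closed.

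The cases $R_1>\mathsf C(P_1)$ and $R_1=0$ follow from the single-user theorem and its strong converse. For the latter, note that $\phi=\psi=0$ gives the beamforming rate $\mathsf C((b\sqrt{P_1}+\sqrt{P_2})^2)$.

(b) At $\psi=0$ with $F_1=R_1$, condition (9) is the inequality $F_2\le F_3$. If a maximizer has $\psi=0$, then (3) forces $\theta=0$, and Lemma 1 gives (9).

Conversely, assume (9), and let $\phi$ solve $F_1(\phi,0)=R_1$. Every feasible $(\phi',\psi')\in[0,\pi/2]^2$ has $\phi'\ge\phi$. Along $\psi=0$, the inequality $F_2\le F_3$ persists as the first angle grows, so $\partial_\phi F_2=p_1-p_2\le0$ there. Thus

$$F_2(\phi',\psi')\le F_2(\phi',0)\le F_2(\phi,0),$$

and $(\phi,0)$ is a maximizer. The value of $\lambda$ comes from (3). Letting $R_1\downarrow0$ in (9) gives (1). ∎

**Remark:** If $\theta=1$, then $F_3\le F_2$, while (4) and (5) give $u/u_1=b+K/(1+P_1)$ and $1+Q=e^{2R_1}$. Substitution yields $b^2\le1+P_2e^{2R_1}/(1+P_1)$. So for every $b$ strictly inside the interval left open in [1], all small enough $R_1$ have $0<\theta<1$. At those points all three decoding events contribute to the $\sqrt n$ term.

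## V. NUMERICAL RESULT

Take $b=4$, $P_1=2$ and $P_2=10$. The interval left open in [1] is approximately $2.08<b<10.04$.

Choose $(u_1,v_1,u_2,v_2)=(1,1,1,3)$. Then $t=\frac12$, $(p_0,p_1,p_2)=(\frac13,\frac12,\frac7{10})$, and

$$R_1=F_1=\tfrac12\log\tfrac{27}{20},\qquad R_1+R_2=F_2=F_3=\tfrac12\log75.$$

Equations (3) hold with $\mu=96/485$ and $\theta=81/97$. The proofs of Theorems 2 and 3 use only the conclusions of Lemma 1, so they apply to this point. The limiting success probability is

$$\sup\big\{\Pr[G\le s]:\ 176s_1+80s_2+405s_3=581L_1+485L_2\big\}.$$

The variances of $G_1,G_2,G_3$ are $\frac{11}{72}$, $\frac{2499}{5000}$ and $\frac{2812}{5625}$, and $\operatorname{Cov}(G_2,G_3)=\frac{931}{1875}$.

Neither bound of [1] is tight here. At this $R_1$, the choice $\psi=0$ reaches only the sum rate $\frac12\log(43+\frac83\sqrt{110})\approx\frac12\log70.97$. The outer bound of [1, Th.1] allows the sum rate $\frac12\log75$ at the larger cognitive rate $\frac12\log\frac75$, which Theorem 2 excludes.

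## VI. CONCLUSION

For the Z-channel with $b>1$, partial dirty paper coding on spheres is second-order optimal at every boundary point with $0<R_1<\mathsf C(P_1)$. The strong converse holds for the whole region. We have not determined the second-order behavior at the two extreme values of $R_1$, or for $b\le1$.

## APPENDIX

### A. Proof of Lemma 1

Replacing $u_i,v_i$ by their absolute values decreases no $F_j$. The chosen point is therefore a maximizer over all real angles. From $F_1>0$ we get $\cos^2\psi>\sigma_1/(1+P_1)\ge\cos^2\phi$. Hence $\psi<\phi$ and $u_1,v_2,\Delta>0$.

The gradient $\nabla F_1=(p_1,-p_0)$ vanishes only if $v_1=u_2=0$. In that case $F_1=\mathsf C(P_1)$ and the constraint is inactive. So the Karush–Kuhn–Tucker conditions apply. They give $\mu\ge0$ and $\theta\in[0,1]$, with complementary slackness, for which $\mu F_1+\bar\theta F_2+\theta F_3$ is stationary. By (12), stationarity is (3).

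The $\phi$-derivative reads

$$\lambda p_1=\frac{\bar\theta bu_1v}{\sigma_2}+\frac{\theta b\Delta}{1+P}>0,$$

so $\lambda>0$ and $v_1>0$.

The inequality $F_2\le F_3$ is equivalent to $u_1^2/\sigma_1\le u^2/\sigma_2$. Since $v>v_1$, we also have $v_1^2/\sigma_1<v^2/\sigma_2$. Multiplying the two gives $p_1<p_2$.

If $\theta<1$, slackness gives $F_2\le F_3$, and (3) then gives $\mu>0$ and $p_0<p_1$. If $\theta=1$, then $\mu=\lambda>0$ and $p_0=p_1$. The last identity in (4) gives the claims on $t$. Finally, slackness with $\mu>0$ gives $F_1=R_1$ and the value of $F^*$. ∎

### B. Proof of Theorem 2

*First line of (7).* The observation $J=\sqrt tX_1+Z$ can be realized as $\sqrt tY_1+\sqrt{1-t}Z'$. Costa's inequality gives

$$\mathsf I(\sqrt tX_1|W_1)-\mathsf I(X_1|W_1)\le\frac n2\log\big(t+(1-t)\|\xi\|^2\big),$$

where the case $t=0$ follows by continuity. By (4), the argument of the logarithm is $\frac{1+tv_1^2}{\sigma_1}\big(1+\frac{p_1-p_0}{p_1}\eta\big)$. Now use $\log(1+x)\le x$.

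*Second line.* By (F1) and Cauchy–Schwarz, $\|\xi_{gX_1}\|^2\ge1/(1+g^2P_1)$. Hence

$$\frac d{dg}\mathsf I(gX_1)=\frac ng\big(1-\|\xi_{gX_1}\|^2\big)\le\frac{ngP_1}{1+g^2P_1}.$$

Integrate from $\sqrt t$ to $g$.

*Third line.* Put

$$r=\frac{v_1}{gv},\qquad \alpha=\frac{gu}{u_1}-r,\qquad \beta=\frac{g\Delta}{u_1},\qquad \chi=\alpha-\beta v_1.$$

Then $gS-rX_1=\alpha X_1+\beta V$, and $c\triangleq\alpha v_1+\beta=gv(1-r^2)$.

Realize the output as $Y'=gS+rZ_1+\sqrt{1-r^2}Z'$, so that $Y'-rY_1=\alpha X_1+\beta V+\sqrt{1-r^2}Z'$. Estimate $\alpha X_1+\beta V$ from $(Y_1,W_1)$ by $\alpha(Y_1-\xi)+\beta v_1\xi$. The chain rule and maximum entropy give

$$\mathsf I(gS|W_1)\le I(W;Y_1,Y'|W_1)\le\mathsf I(X_1|W_1)+n\mathsf C\Big(\frac{\mathcal E}{1-r^2}\Big).$$

By (F1), the estimation error is

$$\begin{aligned}
\mathcal E&=\|\alpha(\xi-Z_1)+\beta(V-v_1\xi)\|^2\\
&=\alpha^2(1-\|\xi\|^2)+2\beta\chi\langle\xi,V\rangle+\beta^2(\|V\|^2+v_1^2\|\xi\|^2).
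\end{aligned}$$

Let $\nu=\|V\|^2-1$. Expanding $\|\omega\|^2$ gives

$$2v_1\langle\xi,V\rangle=1+(v_1^2-1)\|\xi\|^2+v_1^2\nu/\sigma_1-\sigma_1\|\omega\|^2.$$

Therefore

$$\mathcal E=\frac{c^2}{\sigma_1}+\frac{\beta c}{\sigma_1}\nu-\frac{\chi c}{v_1\sigma_1}\eta-\frac{\beta\chi\sigma_1}{v_1}\|\omega\|^2.$$

Using (6) for $\nu$, we obtain

$$1+\frac{\mathcal E}{1-r^2}=\frac{1+g^2v^2}{\sigma_1}\big(1-2a_1\kappa-2a_2\eta-2a_3\|\omega\|^2\big),$$

where

$$(a_1,a_2,a_3)=\frac1{1+g^2v^2}\Big(\frac{g^2u_2v}{\Delta},\ \frac{\chi gv}{2v_1},\ \frac{\beta\chi\sigma_1^2}{2v_1(1-r^2)}\Big).$$

The third line follows from $\log(1+x)\le x$. At $g=1$ we have $\chi=\sigma_1\sigma_2(p_2-p_1)/(u_1v)>0$, so

$$a_1(1)=\frac{u_2v}{\Delta\sigma_2},\qquad a_2(1)=\frac{p_2-p_1}{2p_1},\qquad a_3(1)>0.$$

*Inequality (8).* Since $X_2$ is a function of $W_2$,

$$\mathsf I(\sqrt tX_1)-\mathsf I(\sqrt tX_1|W_1)=I(W_1;J)\le I(W_1;W_2)+n\mathsf C(t\|X_1-kX_2\|^2).$$

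By (5), (6) and the concavity of $\mathsf C$, this yields

$$f_1(1)-\mathsf I(X_1|W_1)+f_0-\mathsf I(\sqrt tX_1|W_1)\le I(W_1;W_2)+n\Big[F_1-\frac{p_0\kappa}\Delta+\frac{p_1-p_0}{2p_1}\eta\Big].$$

From $f_1(1)\le n\mathsf C(P_1)$ we get

$$f_1(1)-\mathsf I(X_1|W_1)+f_2(1)+a_3(1)n\|\omega\|^2\le n\big[F_2-a_1(1)\kappa-a_2(1)\eta\big].$$

By concavity again,

$$n\mathsf C(\|S\|^2)\le n\Big[F_3+\frac{b\kappa}{1+P}\Big].$$

Add the last three inequalities with weights $\mu,\bar\theta,\theta$. By (3), the coefficients of $\eta$ and $\kappa$ vanish, which leaves (8). ∎

### C. Proof of Lemma 5

(a) By (F2), $\nabla_z(\imath_{A|T}-\zeta)=\xi_{A|T}-(z+A^\circ)/(1+x)$. Also $\mathbb E[\zeta|W]=0$. Apply Poincaré conditionally on $W$.

(b) Write $I(g)=\mathsf I(gA|T)$ and $\xi_g=\xi_{gA|T}$. By (F1), $I'(g)=n\langle\xi_g,A\rangle$ and $\|\xi_g\|^2=\langle\xi_g,Z\rangle=1-gI'(g)/n$. The hypotheses thus give a sequence $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/3}$ such that, uniformly on $[1-2n^{-1/3},1]$,

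$$\frac{f'(g)}n=\frac x{1+x}+O(\varepsilon_n),\qquad \Big\|\xi_g-\frac{Z+A^\circ}{1+x}\Big\|^2=\frac x{1+x}-\frac{I'(g)}n+O(\varepsilon_n).\tag{17}$$

Let $\delta=(n\varepsilon_n)^{-1/2}$. Then $\delta\le n^{-1/3}$, $\delta\sqrt n\to\infty$ and $n\delta\varepsilon_n=o(\sqrt n)$.

For $g\in\{1-\delta,1-2\delta\}$, (F3) gives

$$(1-g)I'(g)\ge I(1)-I(g)-O(n\delta^2)\ge f(1)-f(g)-O(\sqrt n).$$

Hence $I'(g)/n\ge x/(1+x)-o(1)$. By (17), part (a) applies at both gains, with the same $\zeta$.

Next, (F3) gives the pointwise bound

$$\imath_{A|T}\le2\imath_{(1-\delta)A|T}-\imath_{(1-2\delta)A|T}+O(n^{1/3}).$$

This is the claimed expansion, with $\bar\imath=\mathbb E[2\imath_{(1-\delta)A|T}-\imath_{(1-2\delta)A|T}\,|\,W]$. Finally, the squared norm in (17) is nonnegative, so

$$\mathbb E\bar\imath=I(1-\delta)+\int_{1-2\delta}^{1-\delta}I'\le f(1-\delta)+n\delta\Big[\frac x{1+x}+O(\varepsilon_n)\Big]=f(1)+o(\sqrt n).$$

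(c) Let $\tilde p(\cdot|T)$ be Gaussian with mean $A-A^\circ$ and covariance $(1+\|A^\circ\|^2)\mathbf I$. At $Y=A+Z$,

$$\log\frac{p(Y|W)}{\tilde p(Y|T)}=n\mathsf C(\|A^\circ\|^2)+\zeta+o_1(\sqrt n).$$

The remaining term, $\log(\tilde p(Y|T)/p(Y|T))$, is at most the ratio $\tilde p(Y|T)/p(Y|T)$, which has mean one. ∎

### D. Proof of Lemma 6

From $\langle\xi,Y_1\rangle=1$ and (6) we get $p_1\kappa/\Delta=-\langle\omega,Y_1\rangle\to0$. Thus $\|V\|\to1$, and then $\|\omega\|\to0$ gives $\eta\to0$.

We need the Wasserstein continuity of entropy [17] in the following form. Suppose that, given $T$, both $Y$ and $Y'$ are distributed as a square-integrable vector plus independent $\mathcal N(0,\mathbf I)$ noise. Then, under any coupling,

$$|h(Y|T)-h(Y'|T)|\le n\big(\|Y-Y'\|+\tfrac12\|Y-Y'\|^2\big).\tag{18}$$

To see this, let $p$ be the conditional density of $Y$. Then $h(Y'|T)\le-\mathbb E\log p(Y'|T)$. Expand around $Y$, using $-\nabla^2\log p\preceq\mathbf I$ and $\|\nabla\log p(Y|T)\|\le1$. Then exchange $Y$ and $Y'$.

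*Step 1: reveal a noisy copy of $U$.* Let $\tau=n^{-1/8}$, $\tilde U=U+\tau Z'$ and $T=(W_1,\tilde U)$. The estimate $(Y_1-\sigma_1\xi)/u_1$ of $U$ has error $\sigma_1\omega/u_1$. Hence

$$I(U;\tilde U|Y_1,W_1)\le n\mathsf C\Big(\frac{\sigma_1^2\|\omega\|^2}{u_1^2\tau^2}\Big)=o(n).$$

For any signal $A$,

$$\mathsf I(A|W_1)-\mathsf I(A|T)=I(U;\tilde U|W_1)-I(U;\tilde U|A+Z,W_1).$$

Apply this to $S$ and to $X_1$, and use the third quantity in (11):

$$\mathsf I(S|T)-\mathsf I(X_1|T)\ge n[\mathsf C(v^2)-\mathsf C(v_1^2)]-o(n).$$

Given $T$, we may subtract $u\tilde U$ from $S$ and $u_1\tilde U$ from $X_1$. By (18), the same lower bound then holds for $\mathsf I(vV|T)-\mathsf I(v_1V|T)$.

*Step 2: $V$ acts as Gaussian noise.* Write $\mathsf I(vV|T)=n\mathsf C(x_nv^2)$, where $0\le x_n\le\|V\|^2$. The EPI gives $\mathsf I(\beta V|T)\ge n\mathsf C(x_n\beta^2)$ for $0\le\beta\le v$. The function $\mathsf C(xv^2)-\mathsf C(xv_1^2)$ is strictly increasing in $x$, so Step 1 forces $x_n\to1$.

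For fixed $\beta\in[0,v]$, the conditional relative entropy of $\beta V+Z$ given $T$, with respect to $\mathcal N(0,(1+\beta^2)\mathbf I)$, is therefore $o(n)$. Apply Talagrand's inequality conditionally on $T$. It gives a vector $N$ with this Gaussian law, independent of $T$, such that $\|\beta V+Z-N\|\to0$.

Given $W_1$, the vector $\alpha\tilde U+N$ has the law of $\alpha U+\sqrt{1+\beta^2+\alpha^2\tau^2}\,Z$. Let $\Psi(\gamma)=\mathsf I(\sqrt\gamma U|W_1)$. Its derivative is half the minimum mean squared error [23], so $\Psi$ is nondecreasing, concave and $O(n)$-Lipschitz. By (18), for fixed $\alpha$ and $\beta\in[0,v]$,

$$H(\alpha,\beta)\triangleq\mathsf I(\alpha U+\beta V|W_1)=\Psi\Big(\frac{\alpha^2}{1+\beta^2}\Big)+n\mathsf C(\beta^2)+o(n).\tag{19}$$

*Step 3: $\Psi$ is flat.* By Lemma 1,

$$\gamma_0\triangleq\frac{tu_1^2}{1+tv_1^2}<\gamma_1\triangleq\frac{u_1^2}{\sigma_1}\le\frac{u^2}{\sigma_2}.$$

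The first quantity in (11), together with (19), gives $\Psi(\gamma_1)-\Psi(\gamma_0)=o(n)$. By concavity and monotonicity, $\Psi(\gamma)-\Psi(\gamma_0)=o(n)$ for every fixed $\gamma\ge\gamma_0$.

Hence $H(u\pm h,v)-H(u,v)=o(n)$ for every small fixed $h>0$. By (F1), $H$ is $O(n)$-Lipschitz, so the same holds with $(g_nu,g_nv)$ in place of $(u,v)$. Now (F1) and (F3) give

$$\pm\,hn\langle\xi_{g_nS|W_1},U\rangle\ge-o(n)-O(nh^2).$$

Divide by $hn$, let $n\to\infty$, and then let $h\to0$. ∎
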